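# A Dichotomy for the Existence of Multivariate Gamma Distributions with Large Non-Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape parameter $\alpha\ge0$ is called admissible if the non-central $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution is a probability measure. For almost every $\Sigma$ and almost every $\Delta$ of a given rank $s$, one of two cases occurs for large multiples of $\Delta$: either all $\alpha\ge0$ are admissible, or each $\alpha<s/2$ is eventually excluded. An explicit condition on the kernel of $\Delta$ decides between them. For every $\Sigma$ the first case contains all non-singular $\Delta$, although the corresponding Wishart distribution does not exist for $2\alpha<p-1$. For irreducible $\Sigma$, a value $\alpha$ is admissible for all $\Delta$ if and only if $2\alpha\ge p-1$. If in addition the central distribution is infinitely divisible, every number in $[0,(p-1)/2)$ is the exact threshold for some $\Delta$.

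## 1. Introduction

Throughout, $p\ge2$. The vectors $t,z,r,w$ are the diagonals of the diagonal matrices $T,Z,R,W$, and $\mathbf e_j$ is the $j$-th unit vector. For a matrix $A$ we write $|A|$ for the determinant, $\|A\|$ for the spectral norm, $\|A\|_2$ for the Frobenius norm and $A_S$ for the principal submatrix with index set $S$. Matrix inequalities refer to the Loewner order. A symmetric matrix is irreducible if no permutation of the indices makes it block diagonal with more than one block.

The $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution with $\Sigma>0$ is defined by the Laplace transform (L.t.)
$$\hat f(t;\alpha,\Sigma,\Delta)=|I+\Sigma T|^{-\alpha}\operatorname{etr}\bigl(-\Sigma T(I+\Sigma T)^{-1}\Delta\bigr),\qquad t_1,\dots,t_p\ge0. \tag{1}$$
As usual for a non-centrality matrix, $D=\Sigma^{-1}\Delta$ is symmetric and positive semidefinite. It has the same kernel as $\Delta$. With $C=\Sigma^{-1}$,
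$$\hat f=|C|^{\alpha}\operatorname{etr}(-\Delta)\,|C+T|^{-\alpha}\operatorname{etr}\bigl((C+T)^{-1}D\bigr). \tag{2}$$
Let $\mathcal A(\Sigma,\Delta)$ be the set of admissible values, that is, of all $\alpha\ge0$ for which (1) is the L.t. of a probability measure on $[0,\infty)^p$.

Royen (2007) derived integral representations for these distributions and their convolutions, allowing signed measures. He left the exact set $\mathcal A(\Sigma,\Delta)$ open and presumed that it depends on $\Delta$. This dependence is the subject of the present paper.

Two classical results give sufficient conditions.

**(W)** The non-central Wishart distribution, whose L.t. is (1) with arbitrary symmetric $T\ge0$, exists if and only if $2\alpha\ge p-1$, or $2\alpha$ is an integer with $2\alpha\ge\operatorname{rank}\Delta$. See Letac and Massam (2011) and Graczyk, Małecki and Mayerhofer (2018), following Mayerhofer (2013). Its diagonal has the L.t. (1).

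**(GB)** The central distribution is infinitely divisible, i.e. $\mathcal A(\Sigma,0)=[0,\infty)$, if and only if $ECE$ has no positive off-diagonal element for some diagonal matrix $E$ with entries $\pm1$. See Griffiths (1984) and Bapat (1989). We then call $\Sigma$ a *GB-matrix*.

Further sufficient conditions are given in Royen (2016a, 2016b). Infinite divisibility of shifted Gaussian squares, which concerns the pairs $(\eta\alpha,\eta\Delta)$ for all $\eta>0$ simultaneously, is studied in Marcus and Rosen (2008, 2009), Kogan (2013) and Zhao (2026).

In (W) only the rank of $\Delta$ matters. For the diagonal, the size of $\Delta$ and the position of its kernel also matter. The position is described by the *ground vectors* of $\Sigma$, the lowest eigenvectors of the matrices $C_S+T$, which are defined in section 2. Section 4 contains the following results for the multiples $\omega\Delta$.

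- If $\ker\Delta$ contains no ground vector, then all $\alpha\ge0$ are admissible for large $\omega$ (theorem 1).
- If $\ker\Delta$ contains a regular ground vector, then each $\alpha<\frac12\operatorname{rank}\Delta$ is inadmissible for large $\omega$ (theorem 2).
- For almost every $\Sigma$, these two cases cover almost every $\Delta$ of each rank (theorem 3).

Exact ranges of $\alpha$ follow in two corollaries. The proof of theorem 1 rests on a saddle point estimate in section 3, which is uniform over all coefficients of a series expansion. Section 5 shows that, for irreducible GB-matrices, the thresholds are not confined to half-integers but fill an interval.

Some questions remain open. The required size of $\omega$ is not given explicitly. In the second case above, non-integer values of $2\alpha$ between $\operatorname{rank}\Delta$ and $p-1$ are decided only for GB-matrices. In particular, the central problem for general $\Sigma$ is not solved here.

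## 2. The method

By convolution,
$$\mathcal A(\Sigma,\Delta_1)+\mathcal A(\Sigma,\Delta_2)\subset\mathcal A(\Sigma,\Delta_1+\Delta_2). \tag{3}$$
By the continuity theorem, the set of pairs $(\alpha,\Delta)$ with $\alpha\in\mathcal A(\Sigma,\Delta)$ is closed.

The function (2) is analytic on the convex set $\{t: C+T>0\}$, and the idea is to examine it at the boundary of this set. If $D$ annihilates no kernel vector there, a large exponential factor dominates the determinant. If $D$ does annihilate one, the exponential factor can have the effect of lowering $\alpha$ by $\frac12\operatorname{rank}D$.

**Definition.** A vector $u\ne0$ is a *ground vector* of $\Sigma$ if it vanishes outside some index set $S$, and $Pu_S=0$ for some matrix $P=C_S+T\ge0$ with real diagonal $T$. It is *regular* if it has no zero component and $P$ has rank $p-1$.

For example, let all off-diagonal elements of $C$ be negative. By the Perron–Frobenius theorem the ground vectors are then, up to sign, the non-zero vectors with non-negative components. The regular ones are those with positive components.

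**Lemma 1.** *If a random vector $X$ has the L.t. (1), then $\mathrm E\,e^{-t'X}$ is finite and equals (2) for all real $t$ with $C+T>0$.*

**Proof.** Put $t^0=(1,\dots,1)'$. The function $\lambda\mapsto\mathrm E\exp(-(t^0+\lambda(t-t^0))'X)$ is the two-sided L.t. of a positive measure. Near $\lambda=0$ it agrees with a function that is analytic along $[0,1]$. A finite abscissa of convergence of such a transform is a singular point (Widder (1941), chapter II). Hence finiteness and equality extend to $\lambda=1$. ∎

**Lemma 2.** *(a) Every irreducible $\Sigma$ has a regular ground vector. (b) For Lebesgue-almost every $\Sigma$, each ground vector is a limit of regular ones.*

**Proof.** Let $\Sigma$, and hence $C$, be irreducible. Suppose that the lowest eigenvalue of some $C+T$ is simple. We first show that its unit eigenvector is a limit of regular ground vectors.

In an arbitrarily small open neighbourhood of $T$, choose a diagonal matrix for which the lowest unit eigenvector $u$ has a support $U$ of maximal size. Subtracting the lowest eigenvalue gives a matrix $P\ge0$ whose kernel is spanned by $u$. Further small diagonal perturbations leave the support unchanged. The derivative of $u$ in the direction $T_1$ is $-P^+T_1u$, where $P^+$ is the Moore–Penrose inverse, and $T_1u$ ranges over $\mathbb R^U$. Thus $P^++uu'$ leaves $\mathbb R^U$ invariant. So does its inverse $P+uu'$, and therefore $P$. By irreducibility $U=\{1,\dots,p\}$, so $u$ is regular.

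Part (a) follows, since the lowest eigenvalue is simple for $t_1=0$ and large $t_2=\dots=t_p$.

For (b) we use Sard's theorem, as in Shapiro (1982). For each $S$ and each rank, consider the map $(P,T)\mapsto P-T$, where $P$ runs through the manifold of symmetric matrices of that rank on $S$. Almost every $C$ is irreducible and has each $C_S$ as a regular value of all these maps. Fix such a $C$.

Let $P=C_S+T\ge0$, let the columns of $\Phi$ be an orthonormal basis of $\ker P$, and let $u_S=\Phi y$ with $y'y=1$. The tangent space of the manifold at $P$ is $\{X:\Phi'X\Phi=0\}$. Regularity therefore means that $T_1\mapsto\Phi'T_1\Phi$ maps the diagonal matrices onto the symmetric matrices.

This map is the differential at $T_1=0$ of the Schur complement of $P+T_1$ on $\ker P$. Hence there are $T_\varepsilon\to0$ for which this Schur complement equals $\varepsilon(I-yy')$, $\varepsilon>0$. Then $P+T_\varepsilon\ge0$ has a one-dimensional kernel, spanned by a vector tending to $u_S$.

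For fixed $\varepsilon$, let the diagonal elements outside $S$ tend to infinity. The lowest eigenvalue of the resulting $p\times p$ matrix is eventually simple, and its eigenvector tends to this kernel vector, extended by zeros. The first part of the proof now applies. ∎

## 3. A series expansion with positive coefficients

Replacing $\Sigma$ by $v\Sigma$ with $v>0$ changes neither the admissible values nor the ground vectors. We may therefore assume $\|C\|\le\frac12$. Put
$$z_j=(1+t_j)^{-1},\qquad K=(I-C)^{-1},\qquad H=KDK,$$
so that $I<K\le2I$. Since $C+T=Z^{-1}-K^{-1}$ and $(C+T)^{-1}=K(K-Z)^{-1}K-K$, we obtain
$$\hat f(t;\alpha,\Sigma,\omega\Delta)=\text{const}\cdot|Z|^\alpha B(z),\qquad B(z)=|K-Z|^{-\alpha}\operatorname{etr}\bigl(\omega H(K-Z)^{-1}\bigr), \tag{4}$$
with a positive constant. This is a rearrangement of the second of the three representations in Royen (2007).

The power series $B(z)=\sum_k b(k)z_1^{k_1}\cdots z_p^{k_p}$ converges on a polydisc of radius greater than 1. If all $b(k)$ are non-negative, (4) is the L.t. of a mixture of products of univariate gamma distributions with shapes $\alpha+k_j$. Here shape 0 means the point mass at 0.

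Let $\mathcal R$ be the compact set of diagonal matrices $R$ with $0\le R\le K$.

**Lemma 3.** *For every $c>0$ there is a number $\omega_0(p,c)$ with the following property. Let $I<K\le2I$ and $H\ge0$ satisfy*
$$H+K-R\ge cI\quad\text{for all }R\in\mathcal R. \tag{5}$$
*If $\omega\ge\omega_0(p,c)$ and $0\le\alpha\le1$, then all coefficients $b(k)$ of $B$ are positive.*

The proof uses the saddle point method of Hayman (1956). For its application to the positivity of large powers in one variable see De Angelis (2003). The difficulty here is that the saddle point may approach any singularity of $B$ while some $k_j$ stay bounded.

**Proof.** Clearly $b(0)>0$. Let $k\ne0$ have support $S$, and let $\omega\ge1$. The positive constants $c_1,c_2,c_3$ below depend only on $p$ and $c$.

*Step 1: the radii.* Minimize
$$\omega\operatorname{tr}\bigl(H(K-R)^{-1}\bigr)-\sum_{j\in S}k_j\log r_j$$
over all $R<K$ with $r_j>0$ on $S$ and $r_j=0$ elsewhere. Here $r_j\le2$, and (5) gives $\operatorname{tr}(H(K-R)^{-1})\ge c\operatorname{tr}(K-R)^{-1}-p$. So the function tends to infinity at the boundary and has an interior minimum. At this point put
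$$N=(K-R)^{-1}\ge\tfrac12I,\qquad M=NHN,\qquad V=N^{1/2}HN^{1/2}.$$
Stationarity gives
$$k_j=\omega r_jM_{jj},\qquad j=1,\dots,p. \tag{6}$$
Condition (5) has two consequences:
$$M+N\ge cN^2,\qquad M_{jj}\ge c(N^2)_{jj}\ge\tfrac c2N_{jj}\ge\tfrac c4. \tag{7}$$
The first follows by multiplying (5) by $N$ on both sides. For the second, $R_1=R+\mathbf e_j\mathbf e_j'/N_{jj}$ belongs to $\mathcal R$ and $(K-R_1)N\mathbf e_j=0$. Now apply (5) with $R_1$ to the vector $N\mathbf e_j$.

*Step 2: the integral.* For $\varphi\in(-\pi,\pi]^S$ put $w_j=r_j(1-e^{i\varphi_j})$ on $S$ and $w_j=0$ elsewhere, and let
$$F=N^{1/2}WN^{1/2},\qquad G=(I+F)^{-1},\qquad\rho=\|F\|_2.$$
The matrix $F$ is complex symmetric, with Hermitian part $F_0=N^{1/2}(\operatorname{Re}W)N^{1/2}\ge0$. Hence $\|G\|\le1$, and $|I+F|$ has modulus at least 1.

The function $B$ is analytic on the closed polydisc $|z_j|\le r_j$, because $\operatorname{Re}(K-Z)\ge K-R>0$ there. By Cauchy's formula, $b(k)$ is a positive multiple of $\int J\,d\varphi$, where
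$$J=|I+F|^{-\alpha}\exp\Bigl(-\omega\operatorname{tr}(VFG)-i\sum_{S}k_j\varphi_j\Bigr).$$
With $FG=F-FGF$ and (6), this becomes
$$J=|I+F|^{-\alpha}\exp\Bigl(\sum_Sk_j(e^{i\varphi_j}-1-i\varphi_j)+\omega\operatorname{tr}(VFGF)\Bigr). \tag{8}$$

*Step 3: a uniform bound for $J$.* For $x\in\mathbb C^p$ let
$$q(x)=\omega\sum_{i,j}M_{ij}N_{ij}x_ix_j,\qquad\|x\|_q^2=\omega\sum_{i,j}M_{ij}N_{ij}\bar x_ix_j.$$
Schur's product theorem, $N\ge\frac12I$ and (7) give
$$\|x\|_q^2\ge\tfrac18c\,\omega\|x\|^2. \tag{9}$$
Put
$$Q=\|w\|_q^2=\omega\|FV^{1/2}\|_2^2,\qquad\Pi=\sum_Sk_j(1-\cos\varphi_j)=\omega\|F_0^{1/2}V^{1/2}\|_2^2.$$

Let $\nu_a$ be the eigenvalues of $N$, and $W_{ab}=W_{ba}$ the elements of $W$ in a real orthonormal eigenbasis of $N$. Then $\rho^2=\sum|W_{ab}|^2\nu_a\nu_b$. By Hölder's inequality and $2(\nu_a\nu_b)^{3/2}\le\nu_a^2\nu_b+\nu_a\nu_b^2$,
$$\rho^3\le\|w\|\sum_{a,b}|W_{ab}|^2(\nu_a\nu_b)^{3/2}\le\|w\|\operatorname{tr}(N^2\overline WNW)\le\frac{\|w\|}{c}\Bigl(\frac Q\omega+\rho^2\Bigr).$$
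The last step uses the first inequality of (7). Thus $\rho\le2\|w\|/c$ or $\rho^3\le2\|w\|Q/(c\omega)$. By $r_j\le2$ and (9) we have $\|w\|\le c_1\min(1,(Q/\omega)^{1/2})$. In both cases it follows that
$$\rho\le c_2\min\bigl((Q/\omega)^{1/2},(Q/\omega)^{1/3}\bigr). \tag{10}$$

Since $FG=G^*(F+F^*F)G$, the modulus of $J$ is at most $e^{-L}$, where
$$L=\omega\|F_0^{1/2}GV^{1/2}\|_2^2+\omega\|FGV^{1/2}\|_2^2.$$
From $F=(I+F)FG$ we get $Q\le(1+\rho)^2L$. From $I=G+FG$ and $\|F_0\|\le\rho$ we get $\Pi\le(1+\rho)L$. With $\Theta=\Pi+Q$ and (10), this yields $\Theta\le2(1+c_2\Theta^{1/3})^2L$. Consequently
$$|J|\le\exp\bigl(c_3-c_3\Theta^{1/3}\bigr). \tag{11}$$

*Step 4: the limit.* Suppose the lemma is false. Then $b(k)\le0$ along a sequence of data $(K,H,\alpha,k,\omega)$ with fixed $c$ and $\omega\to\infty$. Passing to a subsequence, we may assume that $S=S_0\cup S_1$ is fixed, with $k_j$ constant on $S_0$ and $k_j\to\infty$ on $S_1$. Constants may now depend on the $k_j$ with $j\in S_0$.

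Let $\ell_j=r_j\varphi_j$ on $S_1$ and $\ell_j=0$ elsewhere. By (6) and (7),
$$\|r_j\mathbf e_j\|_q^2=\omega r_j^2M_{jj}N_{jj}\le2k_j^2/(c\omega).$$
Moreover $|w_j|\le2r_j$ on $S_0$, $|w_j+i\ell_j|\le\frac12r_j\varphi_j^2$ on $S_1$, and $\sum k_j\varphi_j^2\le\frac12\pi^2\Pi$. The triangle inequality gives
$$\|w+i\ell\|_q\le c_4\,\omega^{-1/2}(1+\Pi). \tag{12}$$

Replace $(\varphi_j)_{j\in S_1}$ by linear coordinates $\xi$ such that
$$\|\xi\|^2=\tfrac12\sum_{S_1}k_j\varphi_j^2+\|\ell\|_q^2.$$
The Jacobian is a constant and does not affect the sign of the integral. By (12), $\|\xi\|\le c_5(1+\Theta)$. So (11) bounds the integrands, extended by zero, by a fixed integrable function $c_6\exp(-c_7\|\xi\|^{1/3})$.

Now fix $\xi$ and $(\varphi_j)_{j\in S_0}$. On $S_1$ the numbers $k_j\varphi_j^2$ are bounded and $\varphi_j\to0$. Hence the point eventually lies in the domain of integration, and
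$$k_j(e^{i\varphi_j}-1-i\varphi_j)=-\tfrac12k_j\varphi_j^2+o(1),\qquad j\in S_1.$$
Also $\Pi$ is bounded. By (12), $\|w+i\ell\|_q\to0$ and $Q$ is bounded, so $\rho\to0$ by (10). Therefore $|I+F|^{-\alpha}\to1$. Since $\|G-I\|\le\rho$,
$$\omega\operatorname{tr}(VFGF)=q(w)+O(\rho Q)=-\|\ell\|_q^2+o(1).$$
Inserting these relations into (8) gives
$$J\to e^{-\|\xi\|^2}\prod_{S_0}\exp\bigl(k_j(e^{i\varphi_j}-1-i\varphi_j)\bigr).$$
By dominated convergence, the integrals in the new coordinates tend to
$$\pi^{\#S_1/2}\prod_{S_0}2\pi e^{-k_j}k_j^{k_j}/k_j!\;>0.$$
This contradicts $b(k)\le0$. ∎

## 4. The admissible values for large non-centrality

**Theorem 1.** *Let $\Sigma>0$.*

*(a) If $\ker\Delta$ contains no ground vector of $\Sigma$, then $\mathcal A(\Sigma,\omega\Delta)=[0,\infty)$ for all sufficiently large $\omega$.*

*(b) There is a number $\omega_1$, depending only on $p$ and $\vartheta=\|\Sigma\|\,\|\Sigma^{-1}\|$, such that $\mathcal A(\Sigma,\Delta)=[0,\infty)$ whenever all eigenvalues of $\Delta$ are at least $\omega_1$.*

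**Proof.** Since $1\in\mathcal A(\Sigma,0)$, it suffices by (3) to treat $0\le\alpha\le1$. We scale to $\|C\|=\frac12$ and verify (5).

(a) Let $R\in\mathcal R$ and $(K-R)y=0$ with $y\ne0$. The non-zero vector $u=Ky=Ry$ vanishes outside $S=\{j:r_j>0\}$. The matrix $P=R_S^{-1}-(K^{-1})_S$ differs from $C_S$ by a diagonal matrix, and $Pu_S=y_S-y_S=0$. Also $P\ge0$, because $R\le K$ is equivalent to $R^{1/2}K^{-1}R^{1/2}\le I$. So $u$ is a ground vector, and $y'Hy=u'Du>0$.

Hence $H+K-R>0$ on $\mathcal R$, and compactness gives (5). Lemma 3 and (4) prove the assertion.

(b) Take $\omega_1=\omega_0(p,1/(2\vartheta))$. The hypothesis means $D\ge\omega_1C$, so $H=KDK/\omega_1\ge I/(2\vartheta)$. Apply lemma 3 with this $H$ and $\omega=\omega_1$. ∎

In (b) the diagonal thus has a probability distribution for every $\alpha\ge0$, whereas by (W) the full Wishart matrix has none for $2\alpha<p-1$.

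**Theorem 2.** *Let $\ker\Delta$ contain a regular ground vector of $\Sigma$, and let $s=\operatorname{rank}\Delta$. For every $\alpha_1<s/2$ and all sufficiently large $\omega$, no $\alpha\le\alpha_1$ belongs to $\mathcal A(\Sigma,\omega\Delta)$.*

**Proof.** Otherwise there are $\omega_n\to\infty$ and admissible values $\alpha^{(n)}\in\mathcal A(\Sigma,\omega_n\Delta)$ with $\alpha^{(n)}\to\alpha<s/2$.

Let $u$ be the regular ground vector, with $u'u=1$, and let $P=C+T_0$ be its matrix. The range of $D$ lies in $u^\perp$, which is the range of $P$. So $D=PYY'P$ with a $p\times s$ matrix $Y$ of rank $s$ and $Y'u=0$. Since $u$ has no zero component, $Tu$ ranges over $\mathbb R^p$. We can therefore choose diagonal matrices $T=T(a,b)$, linear in $(a,b)\in\mathbb R\times\mathbb R^s$, with
$$u'Tu=a,\qquad Y'Tu=b.$$

We evaluate the L.t. at $T_0+\varepsilon T$ with $\varepsilon=1/\omega_n$ and $(a,b)$ near $(1,0)$. For large $n$ we have $P+\varepsilon T>0$. Let $d>0$ be the product of the non-zero eigenvalues of $P$, so that $\operatorname{adj}P=d\,uu'$. The functions $\varepsilon^{-1}|P+\varepsilon T|$ and $\varepsilon(P+\varepsilon T)^{-1}$ are rational in $(\varepsilon,a,b)$. They are regular at $\varepsilon=0$, with the values $da$ and $uu'/a$. Furthermore,
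$$\varepsilon^{-1}\operatorname{tr}\bigl((P+\varepsilon T)^{-1}D\bigr)=\varepsilon^{-1}\operatorname{tr}(Y'PY)-\operatorname{tr}(Y'TY)+\varepsilon\operatorname{tr}\bigl(Y'T(P+\varepsilon T)^{-1}TY\bigr).$$
Hence, with suitable constants $d_n>0$, the functions
$$g_n(a,b)=d_n\operatorname{etr}(Y'TY)\,\hat f(t_0+\varepsilon t;\alpha^{(n)},\Sigma,\omega_n\Delta)$$
converge near $(1,0)$, together with all their derivatives, to
$$g(a,b)=a^{-\alpha}\exp(b'b/a).$$

By lemma 1, and since $\operatorname{tr}(Y'TY)$ is linear in $(a,b)$, there are positive measures $\mu_n$ on $\mathbb R\times\mathbb R^s$ with
$$g_n(a,b)=\int e^{-ax+2b'y}\,\mu_n(dx,dy).$$
The operator $\mathcal L=-\partial/\partial a-\frac14\sum_l\partial^2/\partial b_l^2$ multiplies the integrand by $x-y'y$. The Cauchy–Schwarz inequality gives $(\mathcal Lg_n)^2\le g_n\,\mathcal L^2g_n$, and this inequality passes to $g$.

Put $\beta=\alpha-s/2$. Direct differentiation shows that $\mathcal L$ annihilates $a^{-s/2}\exp(b'b/a)$. Therefore
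$$\mathcal Lg=\beta g/a,\qquad\mathcal L^2g=\beta(\beta+1)g/a^2.$$
It follows that $\beta^2\le\beta(\beta+1)$, i.e. $\beta\ge0$. This contradicts $\alpha<s/2$. ∎

**Theorem 3.** *For Lebesgue-almost every $\Sigma$ and every $s=1,\dots,p$ the following holds. In the manifold of matrices $D\ge0$ of rank $s$, those covered by neither theorem 1(a) nor theorem 2 lie in a semi-algebraic set of lower dimension.*

**Proof.** Let $\Sigma$ have the property in lemma 2(b). Let $\mathcal B$ be the semi-algebraic set of all $D\ge0$ of rank $s$ that annihilate a regular ground vector.

Suppose $D$ is covered by neither theorem. Then $D\notin\mathcal B$, but $Du=0$ for some unit ground vector $u$. Choose regular unit ground vectors $u_n\to u$ and orthogonal matrices $O_n\to I$ with $O_nu=u_n$. Then $O_nDO_n'\in\mathcal B$, so $D\in\overline{\mathcal B}\setminus\mathcal B$. For a non-empty semi-algebraic set, $\dim(\overline{\mathcal B}\setminus\mathcal B)<\dim\mathcal B$; see Bochnak, Coste and Roy (1998), section 2.8. ∎

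**Corollary 1.** *Let $\Delta$ be as in theorem 2. Suppose that $2\alpha$ is an integer, or $s=p-1$, or $\Sigma$ is a GB-matrix. If $2\alpha\ge s$, then $\alpha\in\mathcal A(\Sigma,\omega\Delta)$ for all $\omega\ge0$. If $2\alpha<s$, then $\alpha\notin\mathcal A(\Sigma,\omega\Delta)$ for all large $\omega$.*

**Proof.** The second assertion is theorem 2. In the first two cases the first assertion follows from (W). For a GB-matrix, add $\alpha-s/2\in\mathcal A(\Sigma,0)$ to $s/2\in\mathcal A(\Sigma,\omega\Delta)$ by (3). ∎

Together with theorems 1 and 3, this decides existence at large non-centrality for all integer degrees of freedom, for almost every $\Sigma$ and almost every $\Delta$ of each rank.

**Corollary 2.** *Let $\Sigma$ be irreducible and $1\le s\le p$. If $\alpha$ is admissible for all $\Delta$ of rank $s$, then*
$$2\alpha\ge\min(s,p-1).$$
*This condition is also sufficient if $2\alpha$ is an integer, or $s\ge p-1$, or $\Sigma$ is a GB-matrix. In particular, $\alpha$ is admissible for all $\Delta$ if and only if $2\alpha\ge p-1$.*

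**Proof.** For $s\le p-1$, choose a regular ground vector $u$ by lemma 2(a), and apply theorem 2 to any $D\ge0$ of rank $s$ with $Du=0$. The case $s=p$ follows from the case $s=p-1$ by closedness. Sufficiency is shown as in corollary 1. ∎

**Remarks.**

(i) The statement in Royen (2007) that all positive integers $2\alpha$ are admissible needs a restriction on $\Delta$, such as the rank condition imposed in Royen (2016a). By corollary 2 it fails already for $p=3$ and $2\alpha=1$, with every irreducible $\Sigma$ and a suitable $\Delta$ of rank 2.

(ii) Let all off-diagonal elements of $C$ be negative. By the example in section 2 and Gordan's alternative, theorem 1(a) applies exactly when the range of $D$ contains a vector with positive components. Theorem 2 applies exactly when the kernel of $D$ contains such a vector. So both cases occur for every rank $1\le s\le p-1$.

(iii) Theorems 1(a) and 2 remain true if $\Gamma_p(\alpha,\Sigma,\omega\Delta)$ is convolved with finitely many fixed, possibly signed, distributions $\Gamma_p(\alpha_l,\Sigma_l,\Delta_l)$ with $\alpha_l\ge0$ and $0<\Sigma_l<\Sigma$.

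For theorem 2, the additional factors are analytic and positive wherever $C+T\ge0$. Lemma 1 therefore holds for the product, and in $g_n$ these factors tend to positive constants.

For theorem 1(a), scale so that also $\|\Sigma_l^{-1}\|\le\frac12$. The additional factors have the form (4) with matrices $K_l>K$, and they multiply $J$ by $B_l(r-w)/B_l(r)$. This ratio has modulus at most 1, as in step 3. It tends to 1 in step 4, because $w\to0$ by (9) and $B_l$ is continuous and non-zero near the compact set $\mathcal R$.

## 5. Thresholds between $0$ and $(p-1)/2$

By (W), the half-line of admissible values for a Wishart distribution always starts at $(p-1)/2$. For the diagonal, every smaller starting point occurs.

**Theorem 4.** *Let $\Sigma$ be an irreducible GB-matrix. For every $a\in[0,(p-1)/2)$ there is a non-centrality matrix $\Delta$ with $\mathcal A(\Sigma,\Delta)=[a,\infty)$.*

The L.t. (1) is unchanged if $(\Sigma,\Delta)$ is replaced by $(E\Sigma E,E\Delta E)$. We may thus assume $C_{ij}\le0$ for $i\ne j$. For each pair $i<j$ with $C_{ij}<0$ put
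$$D^{ij}=-C_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)'.$$

The proof needs a lemma on infinite divisibility. For $p=2$, and with an unspecified constant in place of 2, it is due to Marcus and Rosen (2009); see also Zhao (2026) on their critical amplitude. A short proof of the required form is included.

**Lemma 4.** *For all $\eta>0$ we have $2\eta\in\mathcal A(\Sigma,\eta\Sigma D^{ij})$.*

**Proof.** Let $(i,j)=(1,2)$ and $\kappa=-C_{12}$, and write
$$C+T=\begin{pmatrix}\tau&-h'\\-h&A^{-1}\end{pmatrix},\qquad\tau=C_{11}+t_1,$$
where $h$ and $A$ are indexed by $2,\dots,p$. The components of $h$ are non-negative, and $h_2=\kappa$.

By the Neumann series, the elements of $A$ and the function $\log|A|+\sum_{l\ge2}\log(C_{ll}+t_l)$ are power series in the variables $(C_{ll}+t_l)^{-1}$ with non-negative coefficients. Hence they are completely monotone (c.m.) in $t$. So are
$$\gamma=\kappa(Ah)_2\qquad\text{and}\qquad\delta=h'Ah-\gamma.$$

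The formulas for partitioned matrices give
$$\hat f(t;2\eta,\Sigma,\eta\Sigma D^{12})=\text{const}\cdot\tau^{-2\eta}|A|^{2\eta}\exp(\eta\kappa A_{22}+\eta\Psi),$$
where
$$\Psi=2\log\frac{\tau}{\tau-\gamma-\delta}+\frac{(\kappa-\gamma)^2}{\kappa(\tau-\gamma-\delta)}=\int_0^\infty e^{-\tau x}\left[\Bigl(\frac2x+\frac{(\kappa-\gamma)^2}{\kappa}\Bigr)e^{x(\gamma+\delta)}-\frac2x\right]dx.$$
The expression in square brackets equals
$$e^{x\delta}\sum_{n=0}^\infty\frac{(x\gamma)^n}{n!}\,\frac{(\kappa x-n+1)^2+n-1}{\kappa x^2}-\frac2x.$$
The coefficients for $n\ge1$ are non-negative, and the term for $n=0$ is $\kappa+2/x$. So this is a power series in $\gamma$ and $\delta$ with non-negative coefficients. Therefore $\Psi$ is c.m., and so is $\hat f$. Since $\hat f(0)=1$, the multivariate Bernstein theorem proves the lemma. ∎

**Proof of theorem 4.** Let $D$ be the sum of all the matrices $D^{ij}$, let $m$ be their number, and put $\Delta_0=\Sigma D$. Then $D\ge0$ and $D-C$ is diagonal. By irreducibility, $\ker D$ is spanned by $(1,\dots,1)'$, which is therefore a regular ground vector.

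By (GB), (W), (3) and closedness,
$$\mathcal A(\Sigma,\omega\Delta_0)=[\alpha_0(\omega),\infty)$$
with $\alpha_0(0)=0$ and $\alpha_0(\omega)\le(p-1)/2$. Theorem 2 gives $\alpha_0(\omega)\to(p-1)/2$ as $\omega\to\infty$. Lemma 4 and (3) give
$$\alpha_0(\omega+\eta)\le\alpha_0(\omega)+2m\eta,\qquad\eta>0.$$

The set $\{\omega\ge0:\alpha_0(\omega)\le a\}$ is non-empty, closed and bounded. Let $\omega^*$ be its largest element. Then for all $\eta>0$,
$$\alpha_0(\omega^*)\le a<\alpha_0(\omega^*+\eta)\le\alpha_0(\omega^*)+2m\eta.$$
Hence $\alpha_0(\omega^*)=a$, and $\Delta=\omega^*\Delta_0$ has the asserted property. ∎
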